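# A short proof of the set-cover bound for the k-batch consolidation problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The $k$-batch consolidation problem asks for the fewest batches of unit capacity that process given splittable orders, when a batch may hold at most $k$ pairwise compatible items. Hong, Park and Chang proved that, for fixed $k$, an $\alpha$-approximation for the $k$-set cover problem yields a $2\alpha$-approximation for this problem. We give a short proof of their theorem, which rounds the amounts in an optimal solution up to multiples of $\frac1k$. For fixed $k\ge2$, the same rounding shows that greedy covering attains the factor $1+H_{k-1}$, where $H_j=1+\frac12+\cdots+\frac1j$. This equals their factor $2H_k-1$ for $k=2$ and is smaller for $k\ge3$.

*Key words:* $k$-batch consolidation problem, approximation algorithm, $k$-set cover problem, rounding

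## 1 Introduction

Let $G=(V,E)$ be a graph whose vertices are *items* and whose edges join *compatible* items. Each item $v$ has a rational *order* $r(v)>0$. A *batch* processes positive amounts of at most $k$ pairwise compatible items, and these amounts sum to at most $1$. An order may be split over any number of batches. The *$k$-batch consolidation problem* is to process all the orders in as few batches as possible, and we write $OPT(G,r)$ for the minimum. Throughout, $k\ge 2$ is a fixed integer. (For $k=1$ the optimum is plainly $\sum_v\lceil r(v)\rceil$.)

Batch consolidation originates in the work of Lee et al. [8] on production planning. Chang et al. [1] found a $\frac32$-approximation for $k=2$. For general $k$, Hong, Park and Chang [6] cut the orders into pieces of size at most $\frac1k$. This gives an instance of the *$k$-set cover problem*, in which a ground set is to be covered by the fewest members of a given family of sets of size at most $k$. Their main theorem states that this instance has optimum at most $2\,OPT(G,r)$ [6, Theorem 4.4], and that an $\alpha$-approximation for $k$-set cover therefore gives a $2\alpha$-approximation for $k$-batch consolidation.

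The proof in [6], the only earlier one we know of, first makes the hypergraph of an optimal solution acyclic. It then removes one batch at a time by induction, using a monotonicity lemma for the set cover optimum and three cases for the item that the removed batch shares with the others. Acyclicity is used a second time to shrink large orders, so that the set cover instance has polynomial size.

We prove the same theorem, for the same set cover instance, with none of these steps. The idea is to round every amount in an optimal batch up to a multiple of $\frac1k$. There is then room for all the pieces, and each batch receives fewer than $2k$ of them, so two sets cover its share. Large orders need no reduction, because a trivial solution is already a $2$-approximation once the total order reaches $|V|$.

A related model is the packing of splittable items with cardinality constraints, which is the case of a complete graph $G$. There, Epstein and van Stee [5], extending Chung et al. [2], combine a bound on total size with a count of item parts to prove the ratio $2-\frac1k$ for Next Fit. Our count uses the same two resources, batch by batch. Rounding a fractional load up to a whole number of slots is also a familiar device, used for example by Shmoys and Tardos [11]. The analysis in Section 3.2 is the classical one for greedy set cover, due to Johnson [7], Lovász [10] and Chvátal [3].

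Section 2 disposes of large total orders. Section 3 proves the theorem and then the greedy bound. Section 4 mentions what is left open.

## 2 Preliminaries

Let $R=\sum_{v\in V}r(v)$. Since batches have capacity $1$, we have $OPT(G,r)\ge R$. The *separate solution* processes each item $v$ by itself, in $\lfloor r(v)\rfloor$ full batches and at most one further batch. Identical batches are listed once with their multiplicity, so this solution can be written down in polynomial time even when the orders are given in binary.

**Proposition 2.1** *If $R\ge|V|$, the separate solution has at most $2\,OPT(G,r)$ batches.*

**PROOF.** It has $\sum_{v}\lceil r(v)\rceil\le R+|V|\le 2R\le 2\,OPT(G,r)$ batches. □

## 3 Approximation

### 3.1 Set-cover-based algorithm

We recall the auxiliary problem $(U,\mathcal S)$ of [6]. Cut the order of each item $v$ into $n_v=\lceil kr(v)\rceil$ *pieces*: $n_v-1$ of size $\frac1k$, and one of the remaining size, which is at most $\frac1k$. Let $U$ be the set of all pieces. Call a subset of $U$ a *clique* if any two of its pieces belong to the same item or to compatible items. Let $\mathcal S$ be the family of cliques with at most $k$ pieces, and let $z(G,r)$ be the least number of members of $\mathcal S$ that cover $U$.

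The definition in [6] also requires each member of $\mathcal S$ to have total size at most $1$. This holds automatically, so the two families coincide.

**Algorithm 3.1**

**Step 1** *If $R\ge|V|$, return the separate solution and stop.*

**Step 2** *Build $(U,\mathcal S)$ and run a $k$-set cover algorithm to obtain a cover $\mathcal C\subseteq\mathcal S$.*

**Step 3** *Assign each piece to one member of $\mathcal C$ containing it. For each member, return a batch that processes the pieces assigned to it.*

A batch from Step 3 has at most $k$ items, pairwise compatible, and load at most $k\cdot\frac1k=1$. Every piece is processed exactly once, so the output is feasible. Step 2 is reached only when $R<|V|$, and then
$$|U|\le kR+|V|<(k+1)|V|,\qquad |\mathcal S|\le(|U|+1)^k .$$
Hence, for fixed $k$, Algorithm 3.1 runs in polynomial time whenever the algorithm used in Step 2 does.

The analysis rests on one lemma, which holds whatever the value of $R$.

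**Lemma 3.2** *Let $m=OPT(G,r)$. Then $U$ is a disjoint union of cliques $P_1,\dots,P_m$, each with at most $2k-1$ pieces.*

**PROOF.** Fix an optimal solution, and let $x_i(v)\ge0$ be the amount of item $v$ in its $i$th batch. Give batch $i$ exactly $\lceil kx_i(v)\rceil$ *slots* for $v$. The total number of slots for $v$ is an integer no smaller than $\sum_i kx_i(v)=kr(v)$, so it is at least $n_v$. We may therefore place the pieces of each item $v$ in distinct slots for $v$.

Let $P_i$ be the set, possibly empty, of pieces placed in the slots of batch $i$. This batch has slots only for the items it processes, so $P_i$ is a clique. At most $k$ of the numbers $kx_i(v)$, $v\in V$, are nonzero, and rounding adds less than $1$ to each. Thus
$$|P_i|\le\sum_{v\in V}\lceil kx_i(v)\rceil<k\sum_{v\in V}x_i(v)+k\le 2k.\qquad\square$$

**Theorem 3.3** (Hong, Park and Chang [6]) *Every instance satisfies $z(G,r)\le2\,OPT(G,r)$. For fixed $k$, a polynomial-time $\alpha$-approximation for the $k$-set cover problem yields a polynomial-time $2\alpha$-approximation for the $k$-batch consolidation problem.*

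**PROOF.** Divide each $P_i$ into two sets of at most $k$ pieces. These sets belong to $\mathcal S$ and cover $U$, which proves the inequality.

Now use the $\alpha$-approximation in Step 2. If Algorithm 3.1 stops in Step 1, Proposition 2.1 gives the claim, since $\alpha\ge1$. Otherwise it returns at most $\alpha\,z(G,r)\le2\alpha\,OPT(G,r)$ batches. □

**A tight example.** The following instance from [6] shows that Lemma 3.2 and the inequality of Theorem 3.3 are best possible. Take $k$ pairwise compatible items and a rational $0<\epsilon<\frac1{k(k-1)}$. One item has order $\frac1k-(k-1)\epsilon$, and the others have order $\frac1k+\epsilon$. Then $OPT(G,r)=1$, $|U|=2k-1$ and $z(G,r)=2$.

The numerical factors of [6] follow from Theorem 3.3 as they do there. The $k$-set cover problem has polynomial-time approximations with $\alpha=H_k-\frac12$ [4] and, for $k\ge4$, with $\alpha=H_k-\frac{196}{390}$ [9]. These give $2H_k-1$ and $2H_k-\frac{196}{195}$, respectively. We next obtain both bounds without either algorithm.

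### 3.2 An alternative covering step

The *greedy rule* repeatedly selects a largest member of $\mathcal S$ consisting of uncovered pieces, until $U$ is covered. All singletons belong to $\mathcal S$, so it stops after at most $|U|$ selections. We compare its cover directly with the cliques of Lemma 3.2.

**Theorem 3.4** *For fixed $k\ge2$, Algorithm 3.1 with the greedy rule in Step 2 is a polynomial-time $(1+H_{k-1})$-approximation for the $k$-batch consolidation problem.*

**PROOF.** If the algorithm stops in Step 1, Proposition 2.1 gives the claim, since $1+H_{k-1}\ge2$. Otherwise, whenever a set $C$ is selected, charge $1/|C|$ to each of its pieces. Each piece is charged once, and the charges sum to $|\mathcal C|$.

Fix a clique $P_i$ from Lemma 3.2. List its pieces as $u_1,u_2,\dots$ from the last covered to the first covered, breaking ties arbitrarily. Just before $u_j$ is covered, all of $u_1,\dots,u_j$ are uncovered, and any $\min\{j,k\}$ of them form a member of $\mathcal S$. The selected set is at least this large, so $u_j$ is charged at most $1/\min\{j,k\}$. The total charge on $P_i$ is therefore at most
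$$\sum_{j=1}^{2k-1}\frac1{\min\{j,k\}}=H_{k-1}+k\cdot\frac1k=1+H_{k-1}.$$
Summing over $i$ gives $|\mathcal C|\le(1+H_{k-1})\,OPT(G,r)$. □

To compare the factors, put
$$d_k=(2H_k-1)-(1+H_{k-1})=H_k+\tfrac1k-2 .$$
Then $d_2=0$, $d_3=\frac16$, and $d_{k+1}-d_k=\frac2{k+1}-\frac1k>0$ for $k\ge2$. So $1+H_{k-1}\le 2H_k-1$ for all $k\ge2$. For $k\ge3$ the margin is at least $\frac16>\frac1{195}$, and hence also $1+H_{k-1}<2H_k-\frac{196}{195}$. For $k=2$, the factor $\frac32$ of [1] remains better.

## 4 Further research

Hong, Park and Chang [6] also give a constant lower bound on the approximation factor, assuming $\mathrm P\ne\mathrm{NP}$, and ask whether the true threshold grows like $\log k$. Theorem 3.4 lowers their upper bound from $2\ln k+O(1)$ to $\ln k+O(1)$, but does not settle that question.

## References

[1] J. Chang, S. Y. Chang, S.-P. Hong, Y.-H. Min, M.-J. Park, Approximation of a batch consolidation problem, manuscript, as cited in [6].

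[2] F. Chung, R. Graham, J. Mao, G. Varghese, Parallelism versus memory allocation in pipelined router forwarding engines, Theory of Computing Systems 39 (6) (2006) 829–849.

[3] V. Chvátal, A greedy heuristic for the set-covering problem, Mathematics of Operations Research 4 (3) (1979) 233–235.

[4] R. Duh, M. Fürer, Approximation of k-set cover by semi-local optimization, in: Proceedings of the 29th ACM Symposium on Theory of Computing, ACM, 1997, pp. 256–264.

[5] L. Epstein, R. van Stee, Improved results for a memory allocation problem, arXiv:cs/0612100, 2006.

[6] S.-P. Hong, M.-J. Park, S. Y. Chang, Approximation of k-batch consolidation problem, manuscript; journal version in Theoretical Computer Science 410 (2009). Statement numbers and comparisons refer to the manuscript.

[7] D. S. Johnson, Approximation algorithms for combinatorial problems, Journal of Computer and System Sciences 9 (3) (1974) 256–278.

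[8] K. Lee, S. Y. Chang, Y. Hong, Continuous slab caster scheduling and interval graphs, Production Planning and Control 15 (5) (2004) 495–501.

[9] A. Levin, Approximating the unweighted k-set cover problem: Greedy meets local search, in: Proceedings of the 4th Workshop on Approximation and Online Algorithms, Springer, 2006, pp. 290–301.

[10] L. Lovász, On the ratio of optimal integral and fractional covers, Discrete Mathematics 13 (4) (1975) 383–390.

[11] D. B. Shmoys, É. Tardos, An approximation algorithm for the generalized assignment problem, Mathematical Programming 62 (1993) 461–474.
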